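\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\II}{\mathbb{I}}
\newcommand{\wt}[1]{\widetilde{#1}}
\newcommand{\wh}[1]{\widehat{#1}}
\newcommand{\reg}{\mathrm{Reg}}
\newcommand{\sen}{\mathsf{sens}}
\newcommand{\good}{\mathsf{good}}
\newcommand{\bad}{\mathsf{bad}}
\newcommand{\idle}{\mathsf{idle}}
\newcommand{\draw}{\mathsf{draw}}

\newtheorem{assum}{Assumption}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{defn}{Definition}
\newtheorem{remark}{Remark}

\title{Reinforcement Learning with Width Bonuses:\\
Tight Regret Lower Bounds via Memorization}
\author{Claude}
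\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The algorithm $\cF$-LSVI of Wang, Salakhutdinov and Yang has regret $\wt O(\sqrt{d^2\rho\ell H^2T})$. Here $d$ is the eluder dimension of the function class, $\rho$ is its log-covering number, $\ell$ is the log-covering number of the state-action space, $H$ is the horizon, and $T$ is the number of steps. A factor $\sqrt{d\ell}$ of this bound comes from a union bound over bonus functions, and later algorithms avoid it. We show that the bound is nevertheless tight for $\cF$-LSVI in all five parameters, \emph{however its confidence radius is tuned}. For all $\ell\le\rho\le d$ and polynomially large $T$, we construct one MDP on which every radius gives regret of this order. In particular, the optimally tuned algorithm has regret $\wt\Theta(d^2H\sqrt T)$ when $\ell=\rho=d$. We also show that its subsampling step cannot be dropped: with the exact width bonus, every radius gives regret $\Omega(T)$ on an instance with $H=2$ and polylogarithmic $d$, $\rho$ and $\ell$. In both instances the bonus memorizes the replay buffer, and this destroys optimism.
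\end{abstract}

\section{Introduction}

A standard way to explore in reinforcement learning (RL) is optimistic least-squares value iteration (LSVI). The agent fits a function to its past transitions, adds a bonus that reflects its uncertainty, and acts greedily. The bonus at one step enters the regression target at the preceding step, and both are computed from the same data. Analyses usually handle this dependence by a union bound over all possible bonuses~\citep{jin2020}.

Wang, Salakhutdinov and Yang~\citep{wsy} carried out this plan for a general function class $\cF$ of eluder dimension $d$. The natural bonus is the width of a confidence region, but it depends on the entire replay buffer, so the union bound is useless. Their algorithm, $\cF$-LSVI, computes the width from a subsample instead. If $\rho$ and $\ell$ are the log-covering numbers of $\cF$ and of the state-action space, then the subsample has $\wt O(d\rho)$ points and can be described with $\wt O(d\rho\ell)$ bits. This leads to a confidence radius of order $d\rho\ell H^2$, and to the regret bound
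\begin{equation}\label{eq:upper}
\wt O\Big(\sqrt{d^2\rho\ell H^2T}\Big)
\end{equation}
over $T$ steps with horizon $H$.

When the three measures are comparable, \eqref{eq:upper} grows like $d^2$, while other algorithms achieve a linear dependence on $d$~\citep{golf,voql}. The authors of~\citep{wsy} suggest tuning the radius in practice, and their Remark~3 asks whether the regret bound of their algorithm can be improved. They also motivate subsampling by a possible instability of the exact width, without giving an example. This raises the following question.
\begin{center}
\emph{Does optimistic value iteration really overfit through its bonus, and by how much?}
\end{center}

We show that it overfits by the full amount that the union bound allows. First, for all $\ell\le\rho\le d$ there is an instance on which $\cF$-LSVI has regret of order \eqref{eq:upper} for \emph{every} radius (Theorem~\ref{thm:main}). Thus neither a sharper analysis nor tuning can remove any factor of \eqref{eq:upper}. Second, there is an instance of polylogarithmic complexity on which the algorithm without subsampling has \emph{linear} regret for every radius (Theorem~\ref{thm:exact}). On that instance, subsampling reduces the regret from $\Omega(T)$ to $\wt O(\sqrt T)$.

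\subsection{Related Work}

\paragraph{RL with Linear Function Approximation.}
The union bound over bonuses appears in the analysis of LSVI-UCB~\citep{jin2020}, whose regret bound scales as $d^{3/2}$. Global optimism achieves linear dependence on $d$~\citep{zanette}, which is already necessary for linear bandits~\citep{dani}. Our lower bounds exceed $d^{3/2}$ and use nonlinear classes.

\paragraph{RL with General Function Approximation.}
The eluder dimension is due to Russo and Van Roy~\citep{rvr}. Li et al.~\citep{li} showed that it can be small for classes that are far from generalized linear. The subsampling in~\citep{wsy} builds on sensitivity sampling~\citep{ls,fl} and was made online in~\citep{kong}. GOLF~\citep{golf} uses no bonus and has regret $\wt O(\mathrm{poly}(H)\sqrt{d\rho T})$. Under somewhat different assumptions, VO$Q$L~\citep{voql} and MQL-UCB~\citep{mql} have a leading term of this form and pay for the bonus class in lower-order terms. These works improve on \eqref{eq:upper} by changing the algorithm. To our knowledge, for $\cF$-LSVI with a free radius no lower bound beyond the minimax rate was known, with or without subsampling.

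\paragraph{Lower Bounds for Optimistic Algorithms.}
Optimism can fail for classes of large eluder dimension~\citep[Example 4.1]{fr}. Closer to our work, Wang and Zhang~\citep{gpucb} prove a lower bound for GP-UCB under the assumption that its confidence bounds are valid, and Zhang, Zheng and Xue~\citep{zzx} prove a gap-dependent lower bound for algorithms with ellipsoidal bonuses. These results quantify the cost of maintaining optimism, as does our easy Lemma~\ref{lem:bandit}. Our main task is to show that every smaller radius also fails.

\paragraph{Adaptive Data Analysis.}
The principle that overfitting is limited by the number of bits retained about a sample, and the use of adaptivity to force overfitting, are familiar from adaptive data analysis~\citep{dwork,hu}. In our setting no analyst chooses the queries. The MDP is fixed, and the greedy choices of the algorithm store the bits.

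\section{Preliminaries}

\paragraph{Episodic Markov Decision Process.}
We use the setting of~\citep{wsy}. An MDP has states $\cS$, actions $\cA$, a time-homogeneous transition kernel $P$, deterministic rewards $r\in[0,1]$, a horizon $H$ and an initial distribution. All our MDPs are finite. The agent plays policies $\pi^1,\dots,\pi^K$ for $T=KH$ steps, and
\[
\reg(K)=\sum_{k=1}^K\big(V_1^*(s_1^k)-V_1^{\pi^k}(s_1^k)\big).
\]
The agent is given a class $\cF$ of functions $\cS\times\cA\to[0,H+1]$ with the following property.

\begin{assum}\label{as:closed}
For every $V:\cS\to[0,H]$, the function $r+PV$ belongs to $\cF$.
\end{assum}

\paragraph{Complexity Measures.}
We call the elements of $\cS\times\cA$ \emph{pairs}.

\begin{defn}[Eluder dimension~\citep{rvr}]
Pairs $z_1,\dots,z_t$ form an \emph{eluder sequence} at scale $\varepsilon'$ if for each $j$ there is a \emph{witness} $\phi_j\in\cF-\cF$ with $\sum_{i<j}\phi_j(z_i)^2\le\varepsilon'^2<\phi_j(z_j)^2$. The largest length of such a sequence, over all $\varepsilon'\ge\varepsilon$, is $\dim_E(\cF,\varepsilon)$.
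\end{defn}

A subsequence of an eluder sequence is an eluder sequence, so $\dim_E$ is subadditive over partitions of the domain. Two pairs are \emph{equivalent} if every $f\in\cF$ gives them the same value. An eluder sequence contains no two equivalent pairs. For linear functions $\langle w,\varphi(z)\rangle$ in dimension $k$ with $\|w\|\le S_1$ and $\|\varphi(z)\|\le S_2$, the eluder dimension is $O(k\log(2+S_1S_2/\varepsilon))$~\citep{rvr}.

Let $\cN(\cF,\varepsilon)$ be the least size of an $\varepsilon$-cover of $\cF$, contained in $\cF$, in the supremum norm. Define $\cN(\cS\times\cA,\varepsilon)$ in the same way for the distance $\max_{f\in\cF}|f(z)-f(z')|$. When the scale is omitted it is $T^{-4}$. This is at least as fine as every scale in the regret bound of~\citep{wsy} when the failure probability is at least $1/T$.

\paragraph{Additional Notations.}
We write $[N]=\{1,\dots,N\}$ and $L=\lceil\ln T\rceil$. The notations $\wt O$, $\wt\Omega$ and $\wt\Theta$ hide powers of $L$. For a multiset $Z$ of pairs, $Z(E)$ is the number of its elements in the set $E$, and $\|f\|_Z^2=\sum_{z\in Z}f(z)^2$.

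\section{Algorithm}

\paragraph{Overview.}
We recall $\cF$-LSVI~\citep[Algorithms 1--3]{wsy}, with its radius $R\ge1$ left free. In the notation of that paper, $R=3\beta+2$. Fix $\delta\in[1/T,1/2]$. In each episode, let $Z$ be the multiset of all pairs played in earlier episodes. Set $V_{H+1}=0$ and do the following for $h=H,\dots,1$.
\begin{enumerate}
\item Let $f_h\in\cF$ minimize $\sum(f(z)-r(z)-V_{h+1}(s'))^2$, where the sum is over all past transitions $(z,s')$.
\item Form a multiset $W$ by adding, independently for each element $z$ of $Z$, $1/p_z$ copies of $z$ with probability $p_z$.
\item Replace $W$ by the empty set if it has at least $4T/\delta$ elements or more than $m_{\max}$ distinct elements. Round $f_h$ to $\wh f_h\in\cF$, and round the elements of $W$, using covers of precision $1/(8\sqrt{4T/\delta})$.
\item The \emph{confidence region} is $\{f\in\cF:\|f-\wh f_h\|_W^2\le R\}$. The bonus $b_h(z)$ is the maximum of $f(z)-f'(z)$ over $f,f'$ in this region.
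\item Set $Q_h=\min\{f_h+b_h,H\}$ and $V_h(s)=\max_aQ_h(s,a)$.
\end{enumerate}
The agent then acts greedily. The \emph{exact variant} replaces steps 2 and 3 by $W=Z$ and $\wh f_h=f_h$. We call $W(E)$ the \emph{weight} of $E$.

Our results hold for all choices of minimizers and covers. Ties between actions go to the smallest index. This convention is used only when values are truncated at $H$.

\paragraph{Sensitivity Sampling.}
With $\lambda=\delta/(16T)$, let
\[
\sen(z)=\max\Big\{\frac{\phi(z)^2}{\|\phi\|_Z^2}:\phi\in\cF-\cF,\ \|\phi\|_Z^2\ge\lambda\Big\},
\qquad
\sigma=288\ln\Big(\frac4\delta\,\cN\Big(\cF,\frac{\delta}{576\sqrt{T|Z|}}\Big)\Big).
\]
Then $p_z$ is the smallest reciprocal of an integer that is at least $\min\{1,\sigma\cdot\sen(z)\}$. Lemma~1 of~\citep{wsy} gives $\sum_{z\in Z}\sen(z)=O(\dim_E(\cF)L^2)$. The threshold $m_{\max}$ is three times the resulting bound on the expected number of kept elements.\footnote{We read the constant $566$ in the definition of this threshold as $576$, which is what Lemma~2 of~\citep{wsy} gives.} We use only that
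\begin{equation}\label{eq:mmax}
\max\Big\{\sigma,\ 3\sum_{z\in Z}p_z\Big\}\le m_{\max}=O\big(\dim_E(\cF)\,L^2\ln(\cN(\cF)/\delta)\big).
\end{equation}

\section{The Lower Bound}

\begin{thm}\label{thm:main}
There is an absolute constant $C$ with the following property. Let $1\le\ell\le\rho\le d$, $H\ge2$ and $K\ge(dH)^C$ be integers. There are an MDP and a class $\cF$ satisfying Assumption~\ref{as:closed}, with
\[
\dim_E(\cF)=\wt O(d),\qquad\log\cN(\cF)=\wt O(\rho),\qquad\log\cN(\cS\times\cA)=\wt O(\ell),
\]
such that for every radius $R\ge1$, with probability at least $0.9$, $\cF$-LSVI has
\[
\reg(K)\ge\sqrt{d^2\rho\ell H^2T}.
\]
\end{thm}

\begin{remark}
Theorem~\ref{thm:main} matches \eqref{eq:upper} up to logarithmic factors. The instance does not depend on $R$, so the bound holds even if $R$ is tuned with full knowledge of the MDP. For constant $H$, the tuned algorithm is worse than GOLF by a factor $\wt\Omega(\sqrt{d\ell})$.
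\end{remark}

\begin{remark}
The proof uses $\ell\le\rho$ only to bound $\cN(\cF)$, and it uses $\sigma$ only through \eqref{eq:rate} below. Suppose that $\sigma$ is replaced by any number in $[L^{13},d]$ and the size test in step 3 is dropped. The same construction, with $\rho=\lfloor\sigma\rfloor$ and $\ell=d$, then gives regret $\wt\Omega(\sqrt{d^3\sigma H^2T})$ on a class whose three measures are $\wt O(d)$. So sampling at a lower rate in this range does not give the optimal dependence on $d$ either.
\end{remark}

We first outline the proof.

\paragraph{From Memory to Regret.}
A large radius overexplores a bandit with $d$ arms. To defeat a small radius, we use two \emph{sources} that draw a random next state, called a \emph{token}, from the same huge set. Each source is used about $n$ times. We arrange that the bonus is low on many tokens drawn from the first source and is of order $A$ on those drawn from the second. The fitted values of the sources then differ by $\Omega(A)$, although their true backups are equal. The class extrapolates this difference to a third state, the \emph{trap}, where it lowers the estimate of the optimal action. The bonus does not compensate if $\sqrt{R/n}\ll A$. Since $A$ can be almost as large as $H$, every $R\ll H^2n$ fails.

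\paragraph{Storing $d\rho\ell$ Tokens.}
The subsample holds only about $d\rho$ pairs, and we need $n\approx d\rho\ell$. We therefore add \emph{writer} states whose actions are lists of $\ell$ tokens. Their bonuses make the greedy action list tokens from the current subsample. Over many episodes, the algorithm copies the tokens of the first source into its own actions. A subsample of these actions then reveals a constant fraction of the $n$ tokens.

\paragraph{Reading with Small Eluder Dimension.}
Each token has a function that is large at that token and at the lists containing it. This function supports the token's bonus for as long as it stays in the confidence region. To keep the eluder dimension near $d$, we give it a background of random signs at relative height $1/\sqrt d$. The writing stops just before the background alone would use up the radius, and only the functions of frequently listed tokens leave the region.

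\subsection{General Tools}

Our instances are disjoint unions of MDPs, called \emph{components}, and $\cF$ is the product of one class per component. Assumption~\ref{as:closed}, the regression and the bonuses can all be treated one component at a time. For the bonuses, note that a function stays in the confidence region if we replace it by $\wh f_h$ outside one component. When a state needs fewer than $|\cA|$ actions, the remaining ones are identified with its first action.

The first lemma lets us prescribe the magnitudes of our functions, and hence all their norms, while keeping the eluder dimension small.

\begin{lem}[Random Signs]\label{lem:signs}
Let $\Lambda\ge2$ and $\eta,\varepsilon\in(0,1/2]$. Let $X$ and $I$ be sets of size at most $e^\Lambda$, and let $a_i:X\to[\eta,1]$ for $i\in I$. There are functions $g_i$ with $|g_i|=a_i$ such that
\[
\{c+\theta g_i:\ c\in\RR,\ i\in I,\ \theta=0\text{ or }1\le|\theta|\le2\}
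\]
has $\varepsilon$-eluder dimension $O(\eta^{-2}+\Lambda\log(\Lambda/\varepsilon))$.
\end{lem}

\begin{proof}
Choose the signs of all values $g_i(z)$ independently and uniformly. Let $s=\lceil32\Lambda\rceil$ and $t=\lceil C_1(\eta^{-2}+\Lambda\log(\Lambda/\varepsilon))\rceil$ for a large constant $C_1$.

A \emph{test} is an expression $\psi=c+\theta g_i$ or $\psi=c+\theta g_i+\theta'g_{i'}$ with $i\ne i'$. Here $|c|\le20$, $1\le|\theta|\le2$ and $|\theta'|\le2$, and all coefficients are multiples of $1/\lceil10/\eta\rceil$. We call $i$ the leading index. A list of $s$ tests is \emph{triangular} if no leading index occurs in an earlier test. The list \emph{passes} on $t$ distinct points if each of its tests satisfies $|\psi|<\eta$ on at least $3t/4$ of them.

Flipping the sign of $g_i(z)$ changes $\psi(z)$ by at least $2\eta$, so at most one of the two signs gives $|\psi(z)|<\eta$. Reveal the signs test by test, with the leading index last. By Hoeffding's inequality, a fixed triangular list passes on fixed points with probability at most $e^{-st/8}$. There are at most $e^{\Lambda t}(O(e^{2\Lambda}\eta^{-3}))^s\le e^{st/16}$ choices of points and lists. We may therefore fix signs for which no triangular list passes on any $t$ points.

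Suppose $z_1,\dots,z_{2t}$ is an eluder sequence at scale $\varepsilon'\ge\varepsilon$. Its points are distinct. Let $j>t$ and write $\mathrm{osc}(\phi)=\max\phi-\min\phi$. Some $l\le t$ has $|\phi_j(z_l)|\le\varepsilon'/2$. Hence $\varepsilon'\le2\,\mathrm{osc}(\phi_j)\le16$ and
\begin{equation}\label{eq:osc}
\sum_{l\le t}\phi_j(z_l)^2\le4\,\mathrm{osc}(\phi_j)^2.
\end{equation}
Thus $\phi_j$ is a constant of size at most $20$ plus a combination of one or two of the $g_i$, with nonzero coefficients of size at most $4$.

If fewer than $2s$ indices occurred in $\phi_{t+1},\dots,\phi_{2t}$, the bound for linear classes would give $t=O(s\log(s/\varepsilon))$, which is false for large $C_1$. So we can select $s$ of these witnesses, each containing an index absent from those selected before it. A witness with two indices has both coefficients of size in $[1,2]$. A witness with one index can be rescaled to have coefficient $1$, and this preserves \eqref{eq:osc}.

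Each selected witness now has sum of squares at most $256$ on $z_1,\dots,z_t$. Its constant term has size at most $20$, and it exceeds $\eta/2$ in size on at most $1024/\eta^2\le t/4$ of these points. Rounding the coefficients changes its values by at most $3\eta/10$. This produces a triangular list that passes, a contradiction.
\end{proof}

A \emph{trap} is a state with two pairs, $\bad$ and $\good$, in this order. They have the same successor and rewards $1/2$ and $1/2+\gamma$. For two designated pairs $z_1,z_2$ and some $\kappa>0$, every $f\in\cF$ will satisfy
\begin{equation}\label{eq:trap}
f(\good)=f(\bad)+\gamma+\kappa\big(f(z_1)-f(z_2)\big).
\end{equation}
All backups $r+PV$ satisfy \eqref{eq:trap} if $z_1$ and $z_2$ have the same reward and the same transition law.

\begin{lem}\label{lem:basic}
For both variants of the algorithm, the following hold.
\begin{enumerate}[label=(\alph*)]
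\item $b_h(z)\le2\sqrt{R/W(z)}$.
\item If $f\in\cF$ and $\|f-f_h\|_W\le\sqrt R/2$, then $Q_h\ge\min\{f,H\}$.
\item If $\gamma+\kappa\big(f_1(z_1)-f_1(z_2)+b_1(z_1)+b_1(z_2)\big)<0$, then $\bad$ is chosen at step $1$.
\end{enumerate}
\end{lem}

\begin{proof}
Part (a) is the triangle inequality. For (b), step 3 ensures $\|f_h-\wh f_h\|_W\le1/8$. So $f$ and $f_h$ both lie in the confidence region, and $b_h\ge f-f_h$. For (c), equation \eqref{eq:trap} gives $b_1(\good)\le b_1(\bad)+\kappa(b_1(z_1)+b_1(z_2))$. Hence $f_1+b_1$ is smaller at $\good$ than at $\bad$.
\end{proof}

\begin{lem}[Concentration of Weights]\label{lem:bern}
Suppose $\sigma\ge\rho$. Let $E$ be a set of pairs determined by the history, and suppose that every element of $Z$ in $E$ has sensitivity at least $1/S$. With probability at least $1-T^{-10}$, step 2 gives
\[
|W(E)-Z(E)|=O\Big(\sqrt{Z(E)SL/\rho}+SL/\rho\Big).
\]
\end{lem}

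\begin{proof}
Each element contributes an independent weight of mean one, which is either constant or at most $S/\rho$. Apply Bernstein's inequality.
\end{proof}

The \emph{bandit component} with parameters $d\ge256$ and $R_0$ has one absorbing state and $d+1$ arms. The first $d$ arms have reward $1/2$. The last has reward $1/2+\Delta$, where $\Delta=\frac1{10}\sqrt{R_0d/T}$ is assumed to be at most $1/2$. Its class consists of all functions $r+c+\theta\II_a$ with $a\in[d]$ and $c,\theta\in\RR$ that take values in $[0,H+1]$.

\begin{lem}[Large Radius]\label{lem:bandit}
Let $R\ge R_0$ and $K\ge24$, and suppose at least $K/3$ episodes start in the bandit. Suppose also that, whenever the last arm accounts for at least half of the $t>0$ bandit elements of $Z$, it has weight at least $t/4$ and the bandit has total weight at most $2t$. Then $\reg(K)\ge\sqrt{R_0dT}/80$.
\end{lem}

\begin{proof}
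Consider an episode in which the last arm accounts for at least half of these elements, and any step $h$. The regression has zero loss on the bandit. So $f_h=r+c$ except possibly at one unplayed arm. Let $a$ be that arm if it exists, and otherwise an arm of least weight in $[d]$. In both cases $W(a)\le2t/d$.

Apply Lemma~\ref{lem:basic}(b) to $r+c+\theta\II_a$, with $\theta\le\sqrt{Rd/(8t)}$ as large as the range allows. Together with part (a), this gives
\[
Q_h(a)\ge\min\Big\{H,\tfrac12+c+\sqrt{Rd/(8t)}\Big\},\qquad
Q_h(d+1)\le\min\Big\{H,\tfrac12+c+\Delta+4\sqrt{R/t}\Big\}.
\]
Since $\sqrt{d/8}>\sqrt d/10+4$, the last arm is not played in this episode. By induction it accounts for at most $t/2+H$ elements at all times. The regret is thus at least $\Delta(T/6-H)\ge\Delta T/8$.
\end{proof}

\subsection{The Hard Instance}

Multiply each of $d,\rho,\ell$ by $L^{13}$, so that from now on $L^{13}\le\ell\le\rho\le d$. Put
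\[
n=\frac{d\rho\ell}{L^{11}},\quad R_0=\frac{H^2n}{L^2},\quad J=\Big\lceil\frac{8d\rho L^8}{\ell}\Big\rceil,\quad
\varepsilon=\frac{L^2}{\rho},\quad\alpha=\frac1d,\quad N=T^4,\quad\tau=K^{1/20}.
\]
It suffices to prove $\reg(K)\ge\sqrt{R_0dT}/80$.

We write $o(1)$ for a quantity that is uniformly small when $C$ is large. A positive quantity is \emph{moderate} if it lies between $(dH)^{-O(1)}$ and $(dH)^{O(1)}$. A quantity is \emph{negligible} if its size is at most $(dH)^{O(1)}\tau^{-1/2}$. The implied constants never depend on $C$. Hence moderate quantities are $K^{o(1)}$, and a negligible quantity is $o(1)$ times any moderate one. The symbol $\xi$ denotes a nonnegative negligible quantity that may change from line to line.

The instance consists of the following components:
\begin{itemize}
\item a bandit with parameters $d$ and $R_0$;
\item $\rho$ unreachable absorbing states, on which the values of $f\in\cF$ are unrestricted;
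\item a \emph{memory component} for each $B\in\{1,2,4,\dots\}$ with $B\le R_0$.
\end{itemize}
The bandit has initial probability $1/2$. The memory components, of which there are at most $L$, share the rest equally.

\paragraph{The Memory Component.}
Given $B$, put
\[
A=\sqrt{LB/n}\le H/\sqrt L,\qquad\Gamma=2A+\tfrac14\sqrt{B/n},\qquad\kappa=\frac1{4(H+1)},\qquad\gamma=\frac{\kappa A}{2000}.
\]
The set of tokens is $U=[J]\times[N]$, and $\{j\}\times[N]$ is its $j$-th \emph{block}. The component is as follows.

\begin{center}\small
\begin{tabular}{lllll}
\toprule
State & Initial probability & Action & Reward & Next state\\
\midrule
sink $\bot$ & see below & one action & $1/2$ & $\bot$\\
sink $\top$ & see below & one action & $1/2+\Gamma/(H-1)$ & $\top$\\
sources $s_1$, $s_2$ & $\tau^{-2}$, $\tau^{-6}$ & $\draw$ & $1/2$ & uniform on $U$\\
 & & $\idle$ & $1/2$ & $\top$\\
token $u\in U$ & $0$ & one action & $1/2$ & $\bot$\\
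writer $w_{j,\omega}$, $j\in[J]$, $\omega\in[N]$ & $\tau^{-4}/(JN)$ & $x\subset[N]$, $|x|=\ell$ & $1/2$ & $\bot$\\
 & & $\idle$ & $1/2+5\alpha$ & $\bot$\\
trap & $\tau^{-8}$ & $\bad$ & $1/2$ & $\bot$\\
 & & $\good$ & $1/2+\gamma$ & $\bot$\\
\bottomrule
\end{tabular}
\end{center}

The two sinks split the remaining probability of the component equally. We identify a state that has one action with its pair, and write $z_i=(s_i,\draw)$. Let $Y$ be the set of \emph{writes} $y=(w_{j,\omega},x)$. We write $u\in y$ if $u\in\{j\}\times x$, and $Y_u=\{y\in Y:u\in y\}$.

We use three families of functions, all vanishing outside $U\cup Y$. Their \emph{squares} are as follows.

\begin{center}\small
\begin{tabular}{lll}
\toprule
Function & At a token $v$ & At a write $y'$\\
\midrule
reader $g_u$, $u\in U$ & $A^2$ if $v=u$, else $A^2/d$ & $\alpha^2(1/d+\II[u\in y'])$\\
booster $g'_u$, $u\in U$ & $A^2/100$ if $v=u$, else $A^2/d$ & $0$\\
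selector $e_y$, $y\in Y$ & $(2-\II[v\in y])A^2/d$ & $16\alpha^2$ if $y'=y$, else $(1+\varepsilon)\alpha^2/d$\\
\bottomrule
\end{tabular}
\end{center}

Readers determine the bonuses of tokens, and selectors determine the bonuses of writes. Boosters keep the sensitivity of tokens high. We choose the signs by Lemma~\ref{lem:signs}, separately on $U$ and on $Y$, after dividing by $A$ and by $4\alpha$ respectively. Boosters are omitted on $Y$. In both applications $\eta^{-2}=O(d)$, $\Lambda=O(\ell L)$, and the scale is $T^{-5}$. Let
\[
\cG=\{0\}\cup\{\pm g_u,\pm g'_u:u\in U\}\cup\{\theta e_y:y\in Y,\ 1\le|\theta|\le2\}.
\]
The class of the component consists of all $f$ with values in $[0,H+1]$ that satisfy \eqref{eq:trap} and, for some $c,c'\in\RR$ and $g\in\cG$,
\[
f(z)=\begin{cases}r(z)+c+g(z)&\text{if $z\ne\good$ leads to $\bot$},\\ r(z)+c'&\text{if $z$ leads to $\top$}.\end{cases}
\]
The values $f(z_1)$ and $f(z_2)$ are free. Every backup has this form with $g=0$, so Assumption~\ref{as:closed} holds.

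\begin{prop}\label{prop:size}
We have $\dim_E(\cF)=O(dL^3)$, $\log\cN(\cF)=O(\rho L^2)$ and $\log|\cS\times\cA|=O(\ell L)$. In every episode,
\begin{equation}\label{eq:rate}
\sigma\ge\rho\qquad\text{and}\qquad\sum_{z\in Z}p_z\le d\rho L^8.
\end{equation}
Rounding replaces each pair by an equivalent one, so it changes no norm.
\end{prop}

\begin{proof}
By Lemma~\ref{lem:signs}, each of $U$ and $Y$ contributes $O(d+\ell L^2)$ to the eluder dimension. The rest of a memory component has $O(1)$ inequivalent pairs. The other components have $d+1+\rho$ in total. Subadditivity gives the first bound.

A function on a memory component is specified by an index of $O(\ell L)$ bits and $O(1)$ real parameters of size $O(H)$. These components thus contribute $O(\ell L^2)$ to $\log\cN(\cF)$, and the others contribute $O(\rho L)$. The third bound is immediate.

The unreachable states force at least $2^\rho$ functions in any cover of precision below $1$, so $\sigma\ge\rho$. The other half of \eqref{eq:rate} follows from \eqref{eq:mmax}.

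Finally, any two inequivalent pairs are separated by a moderate amount by some $f\in\cF$. For a token use its reader, for a write use its selector, and otherwise use a free parameter or the rewards. The rounding precision is negligible.
\end{proof}

\subsection{Analysis of the Bonus Function}

The class $\cF$ contains two functions that differ by $1/2$ on any chosen component and agree elsewhere. So if a component has $t$ elements in $Z$, each of them has sensitivity at least $1/t$. By Lemma~\ref{lem:bern}, \eqref{eq:mmax} and the Chernoff bound, with probability $1-o(1)$ no subsample is discarded and the hypotheses of Lemma~\ref{lem:bandit} on starts and weights hold. This settles the case $R\ge R_0$.

From now on let $R<R_0$, and consider only the memory component with $B\le R<2B$. The number of writes will settle near
\[
M=\frac{Rd}{(1+\varepsilon)\alpha^2}\ge\frac{d^3}2,
\]
which is moderate. By Chernoff bounds, Lemma~\ref{lem:bern} and union bounds, the following hold with probability $1-o(1)$.
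\begin{enumerate}[label=(E\arabic*)]
\item After any $k\ge\lfloor\tau\rfloor$ episodes, each sink has been the initial state $\Omega(\tau/L)$ times, and in at least a third of the episodes of the component. Number the other types of initial state $i=1,2,3,4$ in the order $s_1$, writer, $s_2$, trap. Type $i$ does not occur in the first $\tau^{2i-1}$ episodes, and occurs at least $\tau/2$ times in the first $\tau^{2i+1}$. The trap occurs at least $K^{3/5}/2$ times in total.
\item No token or writer is visited twice. No token belongs to a write played before that token is drawn. Each block contains at most $2n/J$ of the first $n$ tokens drawn at $s_1$. (Note that $n/J=\Omega(L^7)$.)
\item No subsample is discarded. In every subsample, the bound of Lemma~\ref{lem:bern} holds for each sink, for $z_1$, $z_2$, $U$ and $Y$, and for $Y_u$ for every token $u\in Z$.
\end{enumerate}
We work on this event. Call an episode $k>\tau$ \emph{regular} if at its start
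\[
Z(\good)=0,\qquad Z(z_1),Z(z_2)\le500n,\qquad Z(Y)\le(1+\varepsilon/3)M.
\]

\begin{lem}[Norms]\label{lem:norms}
In a regular episode, each sink has weight $\Omega(\tau/L)$, $W(z_i)=(1+o(1))Z(z_i)$, and $W(U\cup Y)=O(n+M)$. Every token $u\in Z$ has $p_u=\Omega(L^{11}/\ell)$ and
\begin{equation}\label{eq:reader}
\|g_u\|_W^2=\frac{R}{1+\varepsilon}\cdot\frac{Z(Y)+d\,W(Y_u)}{M}+o(\varepsilon R),\qquad
|W(Y_u)-Z(Y_u)|\le\frac{Z(Y_u)}2+o\Big(\frac{\varepsilon M}d\Big).
\end{equation}
For every write $y=(w_{j,\omega},x)$ at an unvisited writer,
\begin{equation}\label{eq:selector}
\|e_y\|_W^2=\frac RMW(Y)+\frac{A^2}d\Big(2W(U)-W(\{j\}\times x)\Big)=\frac RMZ(Y)+o(\varepsilon R).
\end{equation}
\end{lem}

\begin{proof}
The claim for sinks follows from (E1) and (E3). Since $\good$ is unplayed, varying $f(z_i)$ shows $\sen(z_i)\ge1/Z(z_i)$, which gives the claim for $z_i$.

Every $g\in\cG$ lies in $\cF-\cF$, because $\|g\|_\infty=o(H)$ and we may take $c=H/2$. For a token $u\in Z$ we have $\|g'_u\|_Z^2=O(A^2n/d)$, so $\sen(u)=\Omega(d/n)$. For a write $y\in Z$ we have $\|e_y\|_Z^2=O(R)$, so $\sen(y)=\Omega(\alpha^2/R)=\Omega(d/M)$. Both squared norms are moderate and hence exceed $\lambda$.

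The bound for tokens gives $p_u=\Omega(d\rho/n)=\Omega(L^{11}/\ell)$, $W(u)=O(n/d)$ and $W(U)=O(n)$. Therefore tokens contribute $O(A^2n/d)=O(LR/d)=o(\varepsilon R)$ to the squared norm of any reader or selector.

The bound for writes, together with $\rho\le d$, gives
\[
|W(Y)-Z(Y)|=O\big(M\sqrt{L/(d\rho)}\big)=o(\varepsilon M).
\]
It also gives $|W(Y_u)-Z(Y_u)|\le Z(Y_u)/2+O(ML/(d\rho))$, where the last term is $o(\varepsilon M/d)$. The formulas now follow from the table of squares.
\end{proof}

The next lemma reduces the bonuses on $U\cup Y$ to these norms.

\begin{lem}[Confidence Region]\label{lem:region}
In a regular episode, the bonus of every $\idle$ pair is negligible, and
\[
0\le V_h(\bot)-\tfrac12(H-h+1)\le\xi,\qquad|Q_1(s_i,\idle)-H/2-\Gamma|\le\xi.
\]
If $z_i\in Z$, then $f_1(z_i)$ is $1/2$ plus the average of $V_2$ over the tokens drawn at $s_i$. If $Z$ contains a token, then for $h\in\{1,2\}$ and $z\in U\cup Y$ we have $f_h(z)=1/2+V_{h+1}(\bot)$ and
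\begin{equation}\label{eq:width}
2\max_{g\in\cG:\ \|g\|_W\le\sqrt R}|g(z)|\ \le\ b_h(z)\ \le\ 2\max_{g\in\cG:\ \|g\|_W\le\sqrt R+\xi}|g(z)|+\xi.
\end{equation}
\end{lem}

\begin{proof}
Take $c=V_{h+1}(\bot)$, $c'=V_{h+1}(\top)$ and $g=0$, and let $f(z_i)$ be the average target at $z_i$ if $z_i\in Z$. The last term of \eqref{eq:trap} has size at most $1/4$, so this function is in the class. As $\good$ is unplayed, it minimizes the loss at every played pair separately. Therefore $f_h$ agrees with it on $Z$, and in particular has the same $c$ and $c'$.

Both sinks have weight $\Omega(\tau/L)$, so $c$ and $c'$ vary by a negligible amount over the confidence region. Hence sinks and $\idle$ pairs have negligible bonuses. Backward induction on $h$ gives the two displayed estimates.

A nonzero $g\in\cG$ has moderate size at every token. If $Z$ contains a token, it follows that $f_h$ has $g=0$. So does $\wh f_h$, which is negligibly close to $f_h$. For $h\le2$, the values of $\wh f_h$ on $U\cup Y$ are within $\xi$ of $(H-h+1)/2$. Thus $\wh f_h\pm g\in\cF$ for all $g\in\cG$, which gives the lower bound in \eqref{eq:width}.

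Conversely, if $f$ is in the confidence region, then on $U\cup Y$ the difference $f-\wh f_h$ equals its function $g$ plus a negligible constant. Since $W(U\cup Y)=O(n+M)$, we get $\|g\|_W\le\sqrt R+\xi$. The upper bound follows.
\end{proof}

Call a token $u\in Z$ \emph{clean} if $Z(Y_u)\le\varepsilon M/(4d)$, and \emph{marked} if $Z(Y_u)\ge8\varepsilon M/d$.

\begin{lem}[Reading]\label{lem:read}
In a regular episode, let $u\in Z$ be a token and let $v=V_2(u)-(H-1)/2$. Then $0\le v\le2A+\xi$. If $u$ is clean, then $v\ge2A$. If $u$ is marked and $Z(Y)\ge(1-\varepsilon/4)M$, then $v\le A/5+\xi$.
\end{lem}

\begin{proof}
By Lemma~\ref{lem:region}, $b_2(u)\le v\le b_2(u)+\xi$. We have $|g_u(u)|=A$, and every $g\in\cG$ other than $\pm g_u$ has $|g(u)|\le A/10$. If $u$ is clean, \eqref{eq:reader} gives
\[
\|g_u\|_W^2\le\frac R{1+\varepsilon}\Big(1+\frac\varepsilon3+\frac{3\varepsilon}8+o(\varepsilon)\Big)\le R.
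\]
In the marked case it gives
\[
\|g_u\|_W^2\ge\frac R{1+\varepsilon}\Big(1-\frac\varepsilon4+4\varepsilon-o(\varepsilon)\Big)\ge(1+\varepsilon)R.
\]
All three claims now follow from \eqref{eq:width}.
\end{proof}

\subsection{Analysis of the Algorithm}

We next determine the actions at writers and sources. These states occur only at step $1$.

\begin{lem}[Writing]\label{lem:write}
Suppose a regular episode starts at $w_{j,\omega}$ and $Z$ contains a token.
\begin{enumerate}[label=(\alph*)]
\item If $Z(Y)\le(1-\varepsilon/4)M$, the agent plays a write.
\item If $Z(Y)\ge(1+\varepsilon/4)M$, the agent idles.
\item If $M/2\le Z(Y)\le3M/4$ and the subsample of step $1$ has at most $\ell$ distinct tokens in block $j$, then the chosen write contains all of them.
\end{enumerate}
\end{lem}

\begin{proof}
All writes have the same fitted value. The fitted value of $\idle$ is larger by $5\alpha$, and its bonus is negligible. No value is truncated. At a write $y$ we have $|e_y(y)|=4\alpha$, and every $g\in\cG$ that is not a multiple of $e_y$ has $|g(y)|\le2\alpha$.

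We apply \eqref{eq:selector} and \eqref{eq:width}. In case (a), $\|e_y\|_W^2\le R$, so $b_1(y)\ge8\alpha$. In case (b), $\|e_y\|_W^2\ge(1+\varepsilon/5)R$, so $b_1(y)\le4\alpha+\xi$.

In case (c), $\sqrt R/\|e_y\|_W\in[1.1,1.5]$, and hence
\[
\Big|\,b_1(y)-8\alpha\sqrt R/\|e_y\|_W\Big|\le\xi.
\]
By the exact formula in \eqref{eq:selector}, the main term depends on $x$ only through the integer $W(\{j\}\times x)$. Each unit increase of this integer raises the main term by at least $4\alpha A^2/(dR)$, which is moderate. So the chosen $x$ maximizes $W(\{j\}\times x)$, and the claim follows.
\end{proof}

\begin{lem}[Drawing]\label{lem:draw}
In a regular episode, let $t=Z(z_i)$.
\begin{enumerate}[label=(\alph*)]
\item If $t\ge400n$, the greedy action at $s_i$ is $\idle$.
\item Suppose at most $4d\ell$ tokens drawn at $s_i$ are not clean. If $t\ge1$, then $f_1(z_i)\ge H/2+2A-4\sqrt{B/(Lt)}$. If $t\le n$, the greedy action at $s_i$ is $\draw$.
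\end{enumerate}
\end{lem}

\begin{proof}
The value of $\idle$ is within $\xi$ of $H/2+2A+\frac14\sqrt{B/n}$. By Lemmas~\ref{lem:basic}(a), \ref{lem:norms} and~\ref{lem:read}, we have $Q_1(z_i)\le H/2+2A+\xi+3\sqrt{B/t}$. This proves (a).

For (b), the tokens that are not clean lower the average of $V_2$ below $(H-1)/2+2A$ by at most
\[
2A\min\{1,4d\ell/t\}\le4A\sqrt{d\ell/t}\le4\sqrt{B/(Lt)},
\]
because $A^2d\ell=BL^{12}/\rho\le B/L$. We may raise $f_1(z_i)$ to any value up to $H+1$ and stay in $\cF$, changing only the unplayed pair $\good$ besides. So Lemma~\ref{lem:basic}(b) gives $Q_1(z_i)=H$ if $t=0$, and $Q_1(z_i)\ge\min\{H,f_1(z_i)+0.4\sqrt{B/t}\}$ if $t\ge1$. For $t\le n$, this exceeds the value of $\idle$.
\end{proof}

By (E1) and Lemma~\ref{lem:draw}, at least $n$ tokens are drawn at $s_1$ before the first visit to a writer, since all tokens are clean until then. By induction, Lemmas~\ref{lem:write}(b) and~\ref{lem:draw}(a) show that \emph{every episode $k>\tau$ is regular as long as $\good$ is unplayed}. In particular this holds up to episode $\tau^7$.

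\begin{lem}[Memorization]\label{lem:mark}
Except on an event of probability $o(1)$, after $\tau^5$ episodes we have $Z(Y)\ge(1-\varepsilon/4)M$, and at least $n/3$ tokens drawn at $s_1$ are marked.
\end{lem}

\begin{proof}
The first claim follows from Lemma~\ref{lem:write}(a), since $\tau/2>M$.

Let $U_1$ be the first $n$ tokens drawn at $s_1$. Consider the episodes that start at a writer and have $M/2\le Z(Y)\le3M/4$. There are at least $M/5$ of them. Such an episode is a \emph{trial} for $u\in U_1$ if $p_u$ satisfies the lower bound of Lemma~\ref{lem:norms}, and the probabilities $p_v$ of the tokens $v\in Z$ in the block of $u$ sum to at most $\ell/2$.

By \eqref{eq:rate}, at most $J/4$ blocks violate the last condition. By (E2), they contain at most $n/2$ tokens of $U_1$. So each of these episodes is a trial for at least half of $U_1$. By averaging, at least $n/3$ tokens of $U_1$ have at least $M/20$ trials each.

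A trial \emph{succeeds} if the writer's index $j$ is the block of $u$, and the subsample of step $1$ contains $u$ and at most $\ell-1$ other tokens of that block. Whether an episode is a trial is decided before $j$ and the subsample are revealed. By independence and Markov's inequality, each trial succeeds with conditional probability at least
\[
\frac{p_u}{2J}\ge q,\qquad\text{where } q=\Omega\Big(\frac{L^3}{d\rho}\Big).
\]
This calculation does not condition on (E1)--(E3). By comparison with a binomial variable, the probability that $u$ has $M/20$ trials but fewer than $qM/40$ successes is $e^{-\Omega(qM)}=o(1/n)$.

By Lemma~\ref{lem:write}(c), each success adds an element of $Y_u$ to $Z$. Finally, $qM/40\ge8\varepsilon M/d$ because $\varepsilon=L^2/\rho$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Proposition~\ref{prop:size} gives the complexity bounds, and the case $R\ge R_0$ was settled above. Let $R<R_0$, and work on (E1)--(E3) and the event of Lemma~\ref{lem:mark}. We show by induction that $\good$ is never played.

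The source $s_2$ is first visited after episode $\tau^5$. While episodes are regular, at most $\varepsilon M$ writes are played after that time. By (E2), only these writes can contain tokens drawn at $s_2$. Each contains $\ell$ tokens. So the number of tokens drawn at $s_2$ that are not clean is always at most
\[
\frac{\varepsilon M\ell}{\varepsilon M/(4d)}=4d\ell.
\]
By Lemma~\ref{lem:draw}(b) and (E1), we have $Z(z_2)\ge n$ before the first visit to the trap.

Now consider a regular episode that starts at the trap. Of the at most $500n$ tokens drawn at $s_1$, at least $n/3$ are marked. Lemmas~\ref{lem:read} and~\ref{lem:draw}(b) give
\[
f_1(z_1)\le\frac H2+2A-\frac1{1500}\cdot\frac{9A}5+\xi,\qquad f_1(z_2)\ge\frac H2+2A-o(A).
\]
Thus $f_1(z_1)-f_1(z_2)\le-A/1000$. Moreover, $b_1(z_i)\le3\sqrt{B/n}=3A/\sqrt L$. Since $\gamma=\kappa A/2000$, Lemma~\ref{lem:basic}(c) shows that the agent plays $\bad$. This completes the induction.

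Each visit to the trap costs $\gamma$, so $\reg(K)\ge\gamma K^{3/5}/2$. This exceeds $\sqrt{R_0dT}=\sqrt{R_0dH}\cdot\sqrt K$, because $\gamma$ and $R_0dH$ are moderate.
\end{proof}

\section{Removing the Subsampling}

In the exact variant the bonus sees every token, so no writers are needed and the memory is unlimited. In this section $H=2$, and $o(1)$ refers to $K\to\infty$.

\paragraph{The Instance.}
With probability $1/2$, an episode starts in a bandit with $d=L^3$ and $R_0=K/L^3$. The other component has two sources and a trap, each with initial probability $1/6$, together with $K^3$ tokens and an absorbing state $\bot$ of reward $1/2$.
\begin{itemize}
\item The pair $z_i=(s_i,\draw)$ has reward $0$ and leads to a uniformly random token. All other pairs lead to $\bot$.
\item The action $\idle$ has reward $0.3$ at $s_1$ and $0.6$ at $s_2$. Its true values are $v_1=0.8$ and $v_2=1.1$.
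\item Each token has two actions, $1$ and $2$, both of reward $1/2$.
\item The trap has $\kappa=1/100$ and $\gamma=1/1000$.
\end{itemize}
Let $A_1=0.4$ and $A_2=0.2$. For each token pair $(u,a)$, let $g_{u,a}$ have size $A_a$ at $(u,a)$ and size $A_a/L$ at all other token pairs, with signs from Lemma~\ref{lem:signs}. The class of this component consists of all $f$ with values in $[0,3]$ that satisfy \eqref{eq:trap} and whose restriction to the token pairs is either constant or one of the functions $1/2\pm g_{u,a}$.

Assumption~\ref{as:closed} holds. Arguing as in Proposition~\ref{prop:size}, we get $\dim_E(\cF)=O(L^3)$, and both log-covering numbers are $O(L)$.

Fix $1\le R\le R_0$ and put $n=RL^2=o(K)$. With probability $1-o(1)$, no token is drawn twice and, for all $k\ge n$, each source and the trap start $(1/6+o(1))k$ of the first $k$ episodes. We work on this event.

Let $t$ be the number of tokens drawn so far. Then
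\begin{equation}\label{eq:exact}
\|g_{u,a}\|_Z^2=\begin{cases}A_a^2\big(1+(t-1)/L^2\big)&\text{if }(u,a)\in Z,\\ A_a^2\,t/L^2&\text{otherwise}.\end{cases}
\end{equation}
Let $t_a$ and $t'_a$ be the least integers $t$ at which the first and the second expression, respectively, exceed $R$. A direct calculation gives
\[
5n\le t_1\le t'_1\le7n,\qquad24n\le t_2<t'_2\le26n.
\]

\begin{lem}[Token Values]\label{lem:tokens}
The exact variant has the following properties.
\begin{enumerate}[label=(\alph*)]
\item If $t<t_1$, then $V_2$ is constant on all tokens and is at least $1.3$.
\item At a new token, the agent plays action $1$ if $RL\le t<t'_1$, and action $2$ if $t'_1\le t<t_2$.
\item Let $t_1\le t\le t_2$. If $(u,1)\in Z$, then $V_2(u)=0.9$. If $(u,2)\in Z$, then $V_2(u)\in\{0.9,1.3\}$ when $t<t_2$, and $V_2(u)=0.5+o(1)$ when $t=t_2$.
\end{enumerate}
\end{lem}

\begin{proof}
If $t=0$, every token has value $2$. Otherwise $f_2=1/2$ on the token pairs, since no $g_{u,a}$ vanishes at any of them. On these pairs, the confidence region consists of the constants in $[0,3]$ within $\sqrt{R/t}$ of $1/2$, and the functions $1/2\pm g_{u,a}$ with $\|g_{u,a}\|_Z^2\le R$. For $t<t_1$ it contains all of the latter, which gives (a).

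For $t\ge RL$, it follows that $Q_2(u,a)=1/2+2A_a$ if $\|g_{u,a}\|_Z^2\le R$, and $Q_2(u,a)=1/2+o(1)$ otherwise. Parts (b) and (c) follow from \eqref{eq:exact}.
\end{proof}

\begin{lem}[Loss of Optimism]\label{lem:freeze}
After $O(n)$ episodes, the exact variant never plays $\good$ again.
\end{lem}

\begin{proof}
The values of $f\in\cF$ at $\bot$ and at the $\idle$ pairs are unconstrained, and their targets are deterministic. By Lemma~\ref{lem:basic}, we always have $Q_1(s_i,\idle)\ge v_i$. Once this pair has been played $RL$ times, we also have $Q_1(s_i,\idle)\le v_i+4/\sqrt L$. We follow the run through three stages.

\emph{Stage 1: $t<t_1$.} By Lemma~\ref{lem:tokens}(a), the true backup of $V_2$ has zero loss, so it agrees with $f_1$ on $Z$. Lemma~\ref{lem:basic}(b) gives $Q_1(z_i)\ge1.3$. Each source therefore idles at most $\lceil RL\rceil=o(n)$ times. The stage ends within $O(n)$ episodes, with $(1/2+o(1))t_1\ge2n$ tokens drawn at each source. From then on $b_1(z_i)=o(1)$.

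For $t_1\le t\le t_2$, let $m_i\in[0.5,1.3]$ be the average of $V_2$ over the tokens drawn at $s_i$. Compare $f_1$ with the function that equals $m_i$ at $z_i$ and fits the targets exactly at all remaining pairs except $\good$. This gives
\[
Z(z_i)\,(f_1(z_i)-m_i)^2\le Z(\good)\,\kappa^2(m_1-m_2)^2.
\]
Consequently,
\begin{equation}\label{eq:distort}
|f_1(z_i)-m_i|\le0.04\qquad\text{as long as }Z(\good)\le32n.
\end{equation}

\emph{Stage 2: $t_1\le t<t_2$.} We show by induction that $s_2$ draws no more tokens, and that $s_1$ idles at most $\lceil RL\rceil$ times in total. Under this hypothesis, $s_1$ has been visited at most $27n$ times. So the trap has been visited at most $32n$ times, and \eqref{eq:distort} applies.

By Lemma~\ref{lem:tokens}(b), action $1$ was played at all but $o(n)$ of the tokens drawn at $s_2$. Part (c) gives $m_2=0.9+o(1)$ and $m_1\ge0.9$. Hence $Q_1(z_2)\le0.94+o(1)<v_2$ and $Q_1(z_1)\ge0.86>v_1+4/\sqrt L$. This completes the induction, and the stage ends within $O(n)$ episodes.

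\emph{Stage 3: $t=t_2$.} The source $s_1$ drew at least $t_2-t'_1\ge17n$ tokens at which action $2$ was played, and at most $t'_1-2n\le5n$ other tokens. By Lemma~\ref{lem:tokens}(c),
\[
m_1\le\frac{17\cdot0.5+5\cdot0.9}{22}+o(1)<0.6,\qquad m_2=0.9+o(1).
\]
By \eqref{eq:distort}, $f_1(z_1)\le0.64$ and $0.85\le f_1(z_2)\le0.95$. So both sources idle. Also $\gamma+\kappa(-0.21+o(1))<0$, so the agent plays $\bad$ by Lemma~\ref{lem:basic}(c). Neither $t$ nor $Z(\good)$ changes, and the same argument applies in every later episode.
\end{proof}

For $R\le R_0$, Lemma~\ref{lem:freeze} gives regret at least $\gamma(1/6-o(1))K$. For $R\ge R_0$, Lemma~\ref{lem:bandit} applies with $W=Z$ and gives regret at least $K/80$. This proves the following theorem.

\begin{thm}\label{thm:exact}
For every sufficiently large $K$, there are an MDP with $H=2$ and a class $\cF$ satisfying Assumption~\ref{as:closed}, with
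\[
\dim_E(\cF)=O(\log^3K),\qquad\log\cN(\cF)=O(\log K),\qquad\log\cN(\cS\times\cA)=O(\log K),
\]
such that for every radius $R\ge1$, with probability at least $0.9$, the exact variant has $\reg(K)\ge K/7000$.
\end{thm}

\section{Conclusion}

For $\ell\le\rho\le d$ and polynomially large $T$, the regret bound of $\cF$-LSVI is tight up to logarithmic factors under every choice of radius, and the algorithm can fail to learn at all if its subsampling is removed. These are lower bounds for specific algorithms whose radius is fixed during the run, as in~\citep{wsy}. They do not cover radii that adapt to the data, other sampling rules, or other orderings of $d$, $\rho$ and $\ell$. Both constructions use nonconvex classes and the hard threshold in the confidence region. It would be interesting to know how much of this overfitting remains for convex classes.

\begin{thebibliography}{99}\small

\bibitem{voql} A.~Agarwal, Y.~Jin, and T.~Zhang. VO$Q$L: Towards optimal regret in model-free RL with nonlinear function approximation. In \emph{COLT}, 2023. arXiv:2212.06069.

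\bibitem{dani} V.~Dani, T.~P. Hayes, and S.~M. Kakade. Stochastic linear optimization under bandit feedback. In \emph{COLT}, 2008.

\bibitem{dwork} C.~Dwork, V.~Feldman, M.~Hardt, T.~Pitassi, O.~Reingold, and A.~Roth. Generalization in adaptive data analysis and holdout reuse. In \emph{NeurIPS}, 2015.

\bibitem{fl} D.~Feldman and M.~Langberg. A unified framework for approximating and clustering data. In \emph{STOC}, 2011.

\bibitem{fr} D.~J. Foster and A.~Rakhlin. Foundations of reinforcement learning and interactive decision making. arXiv:2312.16730.

\bibitem{hu} M.~Hardt and J.~Ullman. Preventing false discovery in interactive data analysis is hard. In \emph{FOCS}, 2014.

\bibitem{golf} C.~Jin, Q.~Liu, and S.~Miryoosefi. Bellman eluder dimension: New rich classes of RL problems, and sample-efficient algorithms. In \emph{NeurIPS}, 2021.

\bibitem{jin2020} C.~Jin, Z.~Yang, Z.~Wang, and M.~I. Jordan. Provably efficient reinforcement learning with linear function approximation. In \emph{COLT}, 2020.

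\bibitem{kong} D.~Kong, R.~Salakhutdinov, R.~Wang, and L.~F. Yang. Online sub-sampling for reinforcement learning with general function approximation. arXiv:2106.07203.

\bibitem{ls} M.~Langberg and L.~J. Schulman. Universal $\varepsilon$-approximators for integrals. In \emph{SODA}, 2010.

\bibitem{li} G.~Li, P.~Kamath, D.~J. Foster, and N.~Srebro. Understanding the eluder dimension. In \emph{NeurIPS}, 2022. arXiv:2104.06970.

\bibitem{rvr} D.~Russo and B.~Van Roy. Eluder dimension and the sample complexity of optimistic exploration. In \emph{NeurIPS}, 2013.

\bibitem{wsy} R.~Wang, R.~Salakhutdinov, and L.~F. Yang. Reinforcement learning with general value function approximation: Provably efficient approach via bounded eluder dimension. In \emph{NeurIPS}, 2020. arXiv:2005.10804.

\bibitem{gpucb} W.~Wang and X.~Zhang. On the suboptimality of GP-UCB under polynomial effective optimism. arXiv:2312.01386.

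\bibitem{zanette} A.~Zanette, A.~Lazaric, M.~Kochenderfer, and E.~Brunskill. Learning near optimal policies with low inherent Bellman error. In \emph{ICML}, 2020.

\bibitem{zzx} H.~Zhang, Z.~Zheng, and L.~Xue. Understanding gap-dependent regret for optimism-based reinforcement learning with linear function approximation. arXiv:2602.20297.

\bibitem{mql} H.~Zhao, J.~He, and Q.~Gu. A nearly optimal and low-switching algorithm for reinforcement learning with general function approximation. In \emph{NeurIPS}, 2024. arXiv:2311.15238.

\end{thebibliography}

\end{document}
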